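# Minimax Optimal Reinforcement Learning for Discounted MDPs, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a tabular discounted Markov decision process (MDP) from a single trajectory. Let $S$ and $A$ be the numbers of states and actions, and let $H=1/(1-\gamma)$. We give a deterministic model-based algorithm, Ent-UCBVI. For any target accuracy $\epsilon\le H^{1/4}$, with probability $1-\delta$ it is $\epsilon$-suboptimal on only $O(SAH^3\epsilon^{-2}\log(S/\delta))$ steps. Its regret over $T$ steps is $O(\sqrt{SATH^3\log(S/\delta)})$ once $T\ge SAH^{5/2}\log(S/\delta)$. These bounds hide only absolute constants. They have no term superlinear in $S$ and no logarithm of $A$, $H$, $T$ or $1/\epsilon$.

We also prove lower bounds. They match the first bound for deterministic policies whenever $\delta\le 1/\min\{S,H\}$ or $S\ge H^2$. They match both bounds for randomized policies whenever $\delta\le1/S$ and $\log_AS\le4H$. In these regimes the minimax rates are therefore determined up to absolute constants.

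## 1 Introduction

An agent in a discounted MDP has to learn while it acts, with no simulator and no resets. Two criteria are standard. The *sample complexity of exploration* [11] counts the steps at which the agent's own continuation is more than $\epsilon$ worse than optimal. The *regret* [7, 14] adds up these shortfalls over $T$ steps.

Lattimore and Hutter [13] identified $SAH^3/\epsilon^2$ as the target for the first criterion. They attained it up to logarithms when each action has at most two successor states. For general transitions, the bounds in Table 1 lose a factor $S$, lose powers of $H$, or need $\epsilon\le1/\mathrm{poly}(S,A,H)$.

For the second criterion, He, Zhou and Gu [7] showed that UCBVI-$\gamma$ has regret $\tilde O(\sqrt{SATH^3})$ when $T=\tilde\Omega(S^3A^2H^4)$ and $SA=\Omega(H)$. They also proved a nearly matching lower bound. In all of these results, the upper and lower bounds differ by unbounded factors.

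This paper asks for the exact order of the two minimax quantities. Our contributions are as follows.

- We prove a sample complexity of exploration of $O(SAH^3\epsilon^{-2}\log(S/\delta))$ for arbitrary transition kernels. It holds for every $\epsilon\le H^{1/4}$, which includes the classical range $(0,1]$.
- With a different input parameter, the same algorithm has regret $O(\sqrt{SATH^3\log(S/\delta)})$ with probability $1-\delta$, and expected regret $O(\sqrt{SATH^3\log S})$. The burn-in period is $SAH^{5/2}$ times the same logarithm.
- We prove lower bounds that include the logarithm. Together with the upper bounds, they give both minimax rates up to absolute constants in the regimes stated in the abstract.

The characterization is not complete. In particular, a factor $\sqrt{\log S}$ remains for the expected regret. Section 6 lists the open cases.

**Notation.** The symbols $O,\Omega,\Theta$ hide absolute constants only, while $\tilde O,\tilde\Omega$ also hide logarithms. We write $z_+=\max\{z,0\}$. For a distribution $p$ and a function $f$, the mean and variance are $pf$ and $\mathrm{Var}_p(f)$. Inequalities between functions are pointwise.

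## 2 Related Work

**Table 1.** Online learning in discounted MDPs.

| Algorithm | Guarantee | Range |
|---|---|---|
| MoRmax [18] | $\tilde O(SAH^6/\epsilon^2)$ steps | |
| UCRL [13] | $\tilde O(S^2AH^3/\epsilon^2)$ steps | |
| UCB-multistage [23] | $\tilde O(SAH^{5.5}/\epsilon^2)$ steps | |
| UCB-multistage-adv [23] | $\tilde O(SAH^3/\epsilon^2)$ steps | $\epsilon\le1/\mathrm{poly}(S,A,H)$ |
| **Ent-UCBVI** | $O(SAH^3\epsilon^{-2}\log(S/\delta))$ steps | $\epsilon\le H^{1/4}$ |
| UCBVI-$\gamma$ [7] | $\tilde O(\sqrt{SATH^3})$ regret | $T=\tilde\Omega(S^3A^2H^4)$, $SA=\Omega(H)$ |
| **Ent-UCBVI** | $O(\sqrt{SATH^3\log(S/\delta)})$ regret | $T\ge SAH^{5/2}\log(S/\delta)$ |

**Discounted MDPs.** After [7], Ji and Li [10] obtained the near-optimal regret rate with burn-in $\tilde O(SA\,\mathrm{poly}(H))$, for a closely related notion of regret. Zamir, Zurek and Chen [20] obtained variance-dependent bounds with a lower-order term quadratic in $S$. Both results are up to logarithmic factors.

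**Bounds without extra logarithms.** Such bounds go back to MOSS for bandits [1]. Recent work treats episodic regret [19] and the generative model [24]. In those settings the learner has resets or a simulator.

**Techniques.** Several ingredients come from earlier work.

- Our backup is the entropic risk measure, which O'Donoghue [16] used for Bayesian exploration. Its use as a confidence bound is in the spirit of Catoni [4].
- As in [22], optimism follows from monotonicity of the backup. As in [6], only the current state is updated.
- Combining exponential supermartingales at geometrically spaced scales is the stitching method of [8].
- The law of total variance is used as in [2, 3, 7, 13].
- Our union bound over monotone chains of rounded value functions plays a role similar to that of the count profiles in [21].
- The hard MDPs combine bandit instances [15], rewarding and non-rewarding states [9], trees [5], and rings of bandits [7, 13, 17]. A factor $\log(S/\delta)$ appears in the lower bound of [17], and the idea of waiting before a decision appears in [13].

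## 3 Preliminaries

An MDP has $S\ge2$ states, $A$ actions, a discount factor $\gamma\in[1/2,1)$, a known reward $r(x)\in[0,1]$, and an unknown transition distribution $P_x$ for each state-action pair $x=(s,a)$. Thus $H\ge2$. The optimal values satisfy
$$Q^*(x)=r(x)+\gamma P_xV^*,\qquad V^*(s)=\max_aQ^*(s,a)=Q^*(s,\pi^*(s)).$$

A learning algorithm is a history-dependent policy $\pi$. It is *deterministic*, as in [7, 13], if it maps histories to actions. It is *randomized* if it maps them to distributions over actions.

Write $x_t=(s_t,a_t)$. Let $\mathbb E_t$ and $\mathrm{Var}_t$ be conditional on $s_1,a_1,\dots,s_t$, and define
$$G_t=V^*(s_t)-\mathbb E_t\sum_{k\ge0}\gamma^kr(x_{t+k}),\qquad \Delta_t=V^*(s_t)-Q^*(x_t).$$
Both lie in $[0,H]$, and the Bellman equation gives
$$G_t=\mathbb E_t[\Delta_t+\gamma G_{t+1}].\tag{1}$$

## 4 Main Results

### 4.1 Algorithm

For $\theta\ne0$, let
$$\rho_\theta(p,f)=\frac1\theta\log\sum_sp(s)e^{\theta f(s)}.$$
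This quantity is nondecreasing in $f$ and in $\theta$, and it commutes with adding a constant to $f$. For $\theta>0$ we have $\rho_{-\theta}(p,f)\le pf\le\rho_\theta(p,f)$.

The algorithm takes $\lambda\in(0,H^{-3/4}]$ and $\delta\in(0,1)$ as input. Set
$$L=\log(9S/\delta),\quad\kappa=2^{-13}/H,\quad I=\lfloor\log_2(1/\lambda)\rfloor,\quad\theta_i=2^i\lambda\kappa/3.$$
Let $\widehat P_{x,n}$ be the empirical distribution of the first $n$ successors of $x$. Define $\mathrm{UCB}_{x,0}(V)=\infty$ and, for $n\ge1$,
$$\mathrm{UCB}_{x,n}(V)=\min_{0\le i\le I}\Big\{\rho_{\theta_i}(\widehat P_{x,n},V)+\frac{4(L+i)}{\theta_in}\Big\}.\tag{2}$$
Let $n_t(x)$ be the number of visits to $x$ before step $t$.

**Algorithm 1 (Ent-UCBVI).** Set $V_1\equiv H$. At each step $t=1,2,\dots$:

1. For every action $a$, with $x=(s_t,a)$, compute $q_t(a)=r(x)+\gamma\,\mathrm{UCB}_{x,n_t(x)}(V_t)$.
2. Choose $a_t\in\arg\max_aq_t(a)$, breaking ties by a fixed rule.
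3. Set $V_{t+1}(s_t)=\min\{V_t(s_t),q_t(a_t)\}$ and leave the other entries unchanged.
4. Play $a_t$ and observe $s_{t+1}$.

Each term of (2) is valid for all $n$ at once, and optimism is needed for only one action per state. This is why $L$ involves only $S$ and $\delta$.

**Computational complexity.** A step takes $O(SA(I+1))$ arithmetic operations. The transition counts take $O(S^2A)$ memory.

### 4.2 Sample Complexity and Regret Analysis

**Definition 4.1.** Let $\mathcal N(\epsilon)=|\{t\ge1:G_t>\epsilon\}|$ and $\mathrm{Regret}(T)=\sum_{t\le T}G_t$. The *minimax value* of either quantity at confidence $\delta$ is the smallest bound that one policy can guarantee, with probability at least $1-\delta$, in every MDP with the given $S,A,\gamma$.

**Theorem 4.2.** There is an absolute constant $c>0$ such that the following holds for every $\epsilon\in(0,H^{1/4}]$. With probability at least $1-\delta$, Algorithm 1 with $\lambda=c\epsilon/H$ satisfies
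$$\mathcal N(\epsilon)=O\Big(\frac{SAH^3}{\epsilon^2}\log\frac S\delta\Big).$$

**Theorem 4.3.** Fix $T\ge1$ and take $\lambda=\min\{H^{-3/4},\sqrt{SAHL/T}\}$. With probability at least $1-\delta$,
$$\mathrm{Regret}(T)=O\Big(\sqrt{SATH^3\log(S/\delta)}+SAH^{11/4}\log(S/\delta)\Big).$$
With the input $\delta=1/2$,
$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\sqrt{SATH^3\log S}+SAH^{11/4}\log S\Big).$$

**Remark 4.4.** The first term dominates once $T\ge SAH^{5/2}\log(S/\delta)$. No relation between $SA$ and $H$ is needed.

The next theorem gives the lower bounds. The policies in it may depend on all of $S,A,\gamma,\epsilon,\delta,T$.

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following properties. Let $S\ge5$, $A\ge2$, $\delta\le10^{-4}$ and $\epsilon\le c\sqrt H$.

(a) Suppose $\log_AS\le4H$ and $T\ge C\,SAH^2\log(1/\delta)$. For every randomized policy there is an MDP in which, with probability greater than $\delta$,
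$$\mathrm{Regret}(T)\ge c\sqrt{SATH^3\log(1/\delta)}.$$

(b) Suppose $\log_AS\le4H$. For every randomized policy there is an MDP in which, with probability greater than $\delta$,
$$\mathcal N(\epsilon)\ge c\,\frac{SAH^3}{\epsilon^2}\log\frac1\delta.$$

(c) For every deterministic policy there is an MDP in which, with probability greater than $\delta$,
$$\mathcal N(\epsilon)\ge c\,\frac{SAH^3}{\epsilon^2}\log\frac{1+S/H}\delta.$$

Comparing the logarithms in the upper and lower bounds gives the main conclusion.

**Corollary 4.6.** Let $S\ge5$, $A\ge2$, $\delta\le10^{-4}$ and $\epsilon\le cH^{1/4}$. If $\delta\le1/\min\{S,H\}$ or $S\ge H^2$, the minimax sample complexity of exploration over deterministic policies is
$$\Theta\Big(\frac{SA}{(1-\gamma)^3\epsilon^2}\log\frac S\delta\Big).$$
If $\delta\le1/S$ and $\log_AS\le4H$, the same holds over randomized policies. In that case, for $T\ge C\,SAH^{5/2}\log(1/\delta)$, the minimax regret is
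$$\Theta\bigg(\sqrt{\frac{SAT\log(1/\delta)}{(1-\gamma)^3}}\bigg).$$

## 5 Proof of the Main Results

The lemmas stated in this section are proved in the appendices.

### 5.1 Proof of Theorems 4.2 and 4.3

Both theorems follow from a bound on the regret over an adaptively selected set of steps.

**Proposition 5.1.** There is an absolute constant $C_1\ge1$ with the following property. Let $\chi_t\in\{0,1\}$ be determined by the history up to $s_t$, with $\sum_t\chi_t\le M$ always. For each $j\in\{0,\dots,I\}$, with probability at least $1-\delta e^{-j}$, Algorithm 1 satisfies
$$\sum_t\chi_tG_t\le C_12^j\Big(\lambda HM+\frac{SAH^2L}\lambda\Big).$$

To prove it, put $L'=L+j\le2^jL$ and $\zeta=2^j\lambda\le1$. We begin with approximate optimism.

**Lemma 5.2.** With probability at least $1-3Se^{-L'}$, we have $V_t\ge V^*-\zeta H$ for all $t$.

Call this event $\mathcal E$. The functions $V_t$ are nonincreasing in $t$ and take values in $[0,H]$. Define
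$$W_t=(V_t-V^*+\zeta H)_+\in[0,2H],\qquad y_t=W_t(s_t),\qquad d_t=\|V_t-V_{t+1}\|_\infty,$$
$$e_t=\min\Big\{H,\big(\mathrm{UCB}_{x_t,n_t(x_t)}(V_{t+1})-P_{x_t}V_{t+1}\big)_+\Big\}.$$
Note that $\sum_td_t\le SH$, and that $V_{t+1}$ is determined before $s_{t+1}$ is drawn.

The map (2) is 1-Lipschitz in the sup norm. The update rule therefore gives
$$V_t(s_t)\le r(x_t)+\gamma P_{x_t}V_{t+1}+e_t+2d_t.$$
(If $e_t=H$, this is trivial.) Subtracting the Bellman equation, we obtain on $\mathcal E$
$$y_t+\Delta_t\le e_t+2d_t+\zeta+\gamma\mathbb E_ty_{t+1}.\tag{3}$$

We sum (3) with weights that decay slightly more slowly than the discount:
$$w_0=0,\qquad w_t=\Big(1-\frac1{2H}\Big)w_{t-1}+\frac{\chi_t}{2H}.$$
They satisfy $0\le w_t\le1$ and $\sum_tw_t=\sum_t\chi_t\le M$. The next lemma is a law of total variance for these weights.

**Lemma 5.3.** Let $Y_t\in[0,2H]$ be adapted. The following holds with probability at least $1-e^{-L'}$. Whenever bounded sequences $b_t,c_t\ge0$ satisfy $Y_t+b_t\le c_t+\gamma\mathbb E_tY_{t+1}$ for all $t$,
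$$\sum_tw_tb_t+\frac1{8H}\sum_t\Big(\chi_tY_t+w_t\mathbb E_tY_{t+1}+w_t\mathrm{Var}_tY_{t+1}\Big)\le3\sum_tw_tc_t+72HL'.$$

Write $\sigma_x^2=\mathrm{Var}_{P_x}(V^*)$. The main estimate controls $e_t$, even though $V_{t+1}$ depends on the samples in (2).

**Lemma 5.4.** On the intersection of $\mathcal E$ with an event of probability at least $1-3e^{-L'}$,
$$\sum_tw_te_t\le100\kappa\sum_tw_t\big(\mathbb E_ty_{t+1}+\mathrm{Var}_ty_{t+1}\big)+8\lambda\kappa\sum_tw_t\sigma_{x_t}^2+3\lambda M+O\Big(\frac{SAHL'}\lambda\Big).$$

**Proof of Proposition 5.1.** Let
$$D=\sum_tw_t(e_t+2d_t+\zeta)<\infty,\qquad D'=3D+72HL'.$$
Applying Lemma 5.3 to (3) gives
$$\sum_tw_t\Delta_t\le D',\qquad\sum_tw_t(\mathbb E_ty_{t+1}+\mathrm{Var}_ty_{t+1})\le8HD'.$$
Applying it with $Y_t=V^*(s_t)$, $b_t=0$ and $c_t=1+\Delta_t$ gives
$$\sum_tw_t\sigma_{x_t}^2\le8H(3M+4D').$$

Substitute both estimates into Lemma 5.4. The coefficient of $D'$ is at most $(800+256)2^{-13}<1/7$. Hence
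$$D\le\tfrac37D+O(\zeta M+SAHL'/\lambda),$$
so $D'=O(\zeta M+SAHL'/\lambda)$.

Finally, apply Lemma 5.3 to (1), with $Y_t=G_t$, $b_t=0$ and $c_t=\Delta_t$. This gives $\sum_t\chi_tG_t\le32HD'$. The total failure probability is at most $(3S+6)e^{-L'}\le\delta e^{-j}$. ∎

**Proof of Theorem 4.2.** Take $\lambda=\epsilon/(2C_1H)$ and $M=\lceil4C_1^2SAH^3L/\epsilon^2\rceil$. Let $\chi_t$ select the first $M$ steps with $G_t>\epsilon$. With probability at least $1-\delta$, Proposition 5.1 with $j=0$ gives $\sum_t\chi_tG_t\le\epsilon M$. On that event there are fewer than $M$ such steps. ∎

**Proof of Theorem 4.3.** Let $\chi_t=\mathbf 1\{t\le T\}$ and $R=C_1(\lambda HT+SAH^2L/\lambda)$. Proposition 5.1 gives
$$\Pr(\mathrm{Regret}(T)>2^jR)\le\delta e^{-j}\qquad(0\le j\le I).$$
The case $j=0$ is the first claim. Also, $\mathrm{Regret}(T)\le HT\le2^{I+1}R$ always holds. Therefore
$$\mathbb E\,\mathrm{Regret}(T)\le R+\sum_{j=0}^I2^{j+1}e^{-j}R=O(R).\qquad∎$$

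### 5.2 Proof of Theorem 4.5

The hard MDP is a ring of $m$ blocks. The agent starts at the first state of the first block, and any unused states are unreachable. A block has three parts.

1. A *corridor* of $q\ge0$ states is traversed deterministically, whatever the actions.
2. A deterministic *tree* follows, in which actions select children. It has $k$ leaves at a common depth and level sizes $\lceil k/A^i\rceil$, so it has at most $3k$ states. The $n=kA$ leaf-action pairs are called *arms*. Passing through the tree and pulling an arm takes $d=\lceil\log_Ak\rceil+1$ steps.
3. An arm leads to one of two states, $s^+$ or $s^-$. Each of these stays put with probability $\gamma$ and otherwise moves to the next block.

The reward is 1 at $s^+$ and 0 elsewhere.

Fix $\omega\le1/8$. Block $b$ has a parameter $z_b\in\{0,\dots,n-1\}$. Arm 0 leads to $s^+$ with probability $1/2+\omega$. If $z_b\ne0$, arm $z_b$ does so with probability $1/2+2\omega$. All other arms do so with probability $1/2$. A pull of any arm other than $z_b$ is called *wrong*.

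Let
$$g=\frac{\gamma\omega}{1-\gamma^2}\in[\omega H/3,\ \omega H/2].$$

**Lemma 5.5.** Under any policy, $\Delta_t\le2g$ and $G_t\le4g$. If a pass through a tree starts at time $t$ and ends in a wrong pull, then $\sum_{i<d}\gamma^i\Delta_{t+i}\ge\gamma^dg$.

**Lemma 5.6.** Consider a possibly randomized procedure that makes a bounded number of pulls and outputs $\hat z$. Let $\delta'\le1/8$. Suppose that for every $z$, with probability at least $1-\delta'$, it outputs $\hat z=z$ and makes at most $K$ wrong pulls. Then
$$K\ge\frac{mn}{128\omega^2}\log\frac m{128\delta'}.$$

We will use $\gamma^H\ge1/4$, which holds for $\gamma\ge1/2$.

**Part (a).** Take $m=1$, $q=0$ and $k=\lfloor(S-2)/3\rfloor$. Then $n\ge SA/7$ and $d\le5H$, so $\gamma^d\ge2^{-10}$. Set
$$K=\Big\lfloor\frac T{10H}\Big\rfloor,\qquad\omega^2=\frac n{256K}\log\frac1{384\delta}.$$
For $C$ large enough, $\omega\le1/8$. Moreover,
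$$g=\Theta\Big(\sqrt{SAH^3\log(1/\delta)/T}\Big).\tag{4}$$

Suppose that for every $z$ we have $\mathrm{Regret}(T)\le2^{-13}gHK$ with probability at least $1-\delta$. By (1) and Lemma 5.5, the variables $\Delta_t+\gamma G_{t+1}-G_t$ are martingale differences bounded by $6g$. The Azuma–Hoeffding inequality then gives, with probability at least $1-2\delta$,
$$\sum_{t\le T}\Delta_t\le\frac{\mathrm{Regret}(T)}H+4g+6g\sqrt{2T\log(1/\delta)}\le2^{-12}gK.$$
The last step uses $T\ge CH^2\log(1/\delta)$. By Lemma 5.5, at most $K/4$ wrong pulls occur by time $T$.

The $K$-th pull occurs by time $T$ unless the first $K$ stays in $\{s^+,s^-\}$ last more than $5HK$ steps in total. By the Chernoff bound, this has probability at most
$$\Pr\big(\mathrm{Bin}(\lfloor5HK\rfloor,1/H)<K\big)\le e^{-K}\le\delta.$$

Now simulate the policy for $K$ pulls and output its most frequent arm. This procedure identifies $z$ with probability at least $1-3\delta$. Lemma 5.6 gives $K\ge2K$, a contradiction.

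Hence there are an absolute constant $c_1>0$ and a parameter $z$ for which
$$\Pr(\mathrm{Regret}(T)>c_1gT)>\delta.\tag{5}$$
Together with (4), this proves (a).

**Part (b).** Take $T=\lfloor c_2SAH^3\epsilon^{-2}\log(1/\delta)\rfloor$. By (4), a small absolute constant $c_2$ ensures $c_1g\ge2\epsilon$. The condition on $T$ in part (a) holds when $\epsilon\le c\sqrt H$ with $c$ small.

Lemma 5.5 gives $\mathrm{Regret}(T)\le\epsilon T+4g\,\mathcal N(\epsilon)$. So the event in (5) implies $\mathcal N(\epsilon)\ge c_1T/8$.

**Part (c).** If $S<5\lceil H\rceil$, then $\log_AS\le4H$ and the claim follows from (b).

Otherwise take $q=k=\lceil H\rceil$, $m=\lfloor S/(5q)\rfloor$ and $\omega=200\epsilon/H$. Each block has at most $5q$ states. Also $mn\ge SA/10$ and $q+d\le3H$.

For a deterministic policy, the next pull is already determined when the agent enters a corridor. If that pull is wrong, each of the $q$ corridor steps has
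$$G_t\ge\gamma^{q+d}g\ge g/64>\epsilon.$$

Suppose that $\mathcal N(\epsilon)\le N_0$ with probability at least $1-\delta$ for every $z$. On that event the policy makes at most $K=\lfloor N_0/q\rfloor$ wrong pulls in total. Simulate it for $2K+1$ circuits of the ring, and output the most frequent arm in each block. Lemma 5.6 gives
$$N_0\ge\frac{qmn}{128\omega^2}\log\frac m{128\delta}=\Omega\Big(\frac{SAH^3}{\epsilon^2}\log\frac{1+S/H}\delta\Big).\qquad∎$$

## 6 Conclusions and Future Work

In the regimes of Corollary 4.6, the minimax sample complexity of exploration and the minimax high-probability regret of discounted MDPs are determined up to absolute constants. One efficient algorithm attains both, with its parameter set for the criterion at hand.

Three questions remain.

- At constant $\delta$, and for the expected regret, we do not know whether randomized policies can avoid the factor $\log S$ for all $A$ and $\gamma$. For deterministic policies, our sample complexity bounds differ by $\log(S/\delta)$ versus $\log((1+S/H)/\delta)$.
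- Our lower bounds for randomized policies assume $\log_AS\le4H$.
- We do not determine the rates for $\epsilon>H^{1/4}$ or for $T<SAH^{5/2}\log(S/\delta)$.

## A Proof of Lemmas in Section 5.1

For each pair $x$, draw in advance an i.i.d. sequence $s_{x,1},s_{x,2},\dots$ from $P_x$, independently across pairs. The $n$-th visit to $x$ moves to $s_{x,n}$. This does not change the law of the trajectory.

We use two standard facts. First, $e^u\le1+u+u^2$ for $|u|\le1$. Second, by Ville's inequality [12], a nonnegative supermartingale started at 1 ever reaches $e^z$ with probability at most $e^{-z}$.

### A.1 Proof of Lemma 5.2

**A comparison function.** Let $\theta=\theta_j$ and $x_s=(s,\pi^*(s))$. Let $U\in[0,H]^S$ be the fixed point of the $\gamma$-contraction
$$U(s)=r(x_s)+\gamma\rho_{-\theta}(P_{x_s},U).$$
Fix $s$ and write $P=P_{x_s}$. Since $\theta H\le1$,
$$PU-\theta\,\mathrm{Var}_P(U)\le\rho_{-\theta}(P,U)\le PU.$$
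The upper bound gives $U(s)\le1+\gamma PU$, so $U(s)^2\le(\gamma PU)^2+2H$. Consequently
$$\gamma\,\mathrm{Var}_P(U)\le\gamma P(U^2)-U(s)^2+2H.$$
Combining this with the lower bound, the function $F=V^*-U+\theta U^2$ satisfies $F(s)\le\gamma PF+2\theta H$. Taking the maximum over $s$ gives
$$V^*-U\le2\theta H^2\le\zeta H.$$

**Validity of the backup.** We show that, with probability at least $1-3e^{-L'}$,
$$\mathrm{UCB}_{x_s,n}(U)\ge\rho_{-\theta}(P,U)\quad\text{for all }n.\tag{6}$$

First consider $i\ge j$. For $|u|\le1/2$,
$$\tfrac12(e^u-1)\ge u/2+u^2/6\ge-\log(1-u/2).$$
Put $u_k=\theta_i(U(s_{x_s,k})-PU)$. These variables have mean zero, so $\exp(-\frac12\sum_{k\le n}(e^{u_k}-1))$ is a supermartingale. Except with probability $e^{-L-i}$,
$$\frac1n\sum_{k\le n}e^{u_k}\ge1-\frac{2(L+i)}n\quad\text{for all }n.$$
If $n\ge4(L+i)$, the logarithm of the right side is at least $-4(L+i)/n$. The $i$-th term of (2) is then at least $PU$. If $n<4(L+i)$, that term exceeds $1/\theta_i\ge H\ge PU$. These failure probabilities sum to at most $2e^{-L'}$.

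Now consider $i<j$. Apply Ville's inequality to the martingale
$$\prod_{k\le n}\exp\big(\theta\rho_{-\theta}(P,U)-\theta U(s_{x_s,k})\big).$$
Except with probability $e^{-L'}$,
$$\widehat P_{x_s,n}U\ge\rho_{-\theta}(P,U)-\frac{L+j}{\theta_jn}\quad\text{for all }n.$$
Since $\rho_{\theta_i}(\widehat P_{x_s,n},U)\ge\widehat P_{x_s,n}U$ and $(L+j)/\theta_j\le(L+i)/\theta_i$, this handles every $i<j$. So (6) holds.

**Induction.** Suppose (6) holds for all $s$. We have $V_1\ge U$. If $V_t\ge U$, monotonicity of (2) gives $q_t(\pi^*(s_t))\ge U(s_t)$, and hence $V_{t+1}\ge U$. ∎

### A.2 Proof of Lemma 5.3

Let $\phi(y)=y+y^2/(2H)$ and $\beta=1-1/(2H)$. Write $m_t=\mathbb E_tY_{t+1}$ and $v_t=\mathrm{Var}_tY_{t+1}$.

The slope of $\phi$ on $[0,2H]$ lies in $[1,3]$, so the hypothesis implies $\phi(Y_t)+b_t\le3c_t+\phi(\gamma m_t)$. Furthermore,
$$\phi(\gamma m_t)\le\gamma\phi(m_t)=\gamma\mathbb E_t\phi(Y_{t+1})-\frac{\gamma v_t}{2H}\le\beta\,\mathbb E_t\phi(Y_{t+1})-\frac{m_t}{2H}-\frac{v_t}{4H}.$$

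Multiply by $w_t$, sum over $t\le n$, and use $w_t-\beta w_{t-1}=\chi_t/(2H)$. This gives
$$\sum_{t\le n}\Big(w_tb_t+\frac{\chi_tY_t+w_tm_t}{2H}+\frac{w_tv_t}{4H}\Big)\le3\sum_{t\le n}w_tc_t+\sum_{t\le n}\xi_t+4Hw_n,$$
where $\xi_t=\beta w_t(\mathbb E_t\phi(Y_{t+1})-\phi(Y_{t+1}))$.

The $\xi_t$ are martingale differences with $|\xi_t|\le4H$ and $\mathbb E_t\xi_t^2\le9w_tv_t$. With $\nu=1/(72H)$, the process $\exp\sum_{t\le n}(\nu\xi_t-9\nu^2w_tv_t)$ is therefore a supermartingale. With probability at least $1-e^{-L'}$,
$$\sum_{t\le n}\xi_t\le\frac1{8H}\sum_{t\le n}w_tv_t+72HL'\quad\text{for all }n.$$
Let $n\to\infty$ and use $w_n\to0$. ∎

### A.3 Proof of Lemma 5.4

Write $N=SA$ and $\Lambda=1+\log(H/\lambda)$.

**Step 1: deviations of a fixed function.** Let $f\ge0$ and $\alpha>0$ satisfy $\alpha\|f\|_\infty\le1/2$. Put $X_k=f(s_{x,k})-P_xf$ and
$$Z_x(f,\alpha)=\sup_{n\ge0}\sum_{k\le n}\big(\alpha X_k+\alpha^2X_k^2-4\alpha^2\mathrm{Var}_{P_x}(f)\big).$$
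For $|u|\le1/2$ we have $e^{u+u^2}\le1+u+4u^2$. Ville's inequality therefore gives $\Pr(Z_x(f,\alpha)>z)\le e^{-z}$. Using $\log(1+v)\le v$ and $e^u-1\le u+u^2$, we also have, for all $n\ge1$,
$$\rho_\alpha(\widehat P_{x,n},f)-P_xf\le4\alpha\,\mathrm{Var}_{P_x}(f)+\frac{Z_x(f,\alpha)}{\alpha n}.\tag{7}$$

We will bound sums of such variables over $x$, and never their maximum. Suppose $Z_x\ge0$ are independent and $\Pr(Z_x>z)\le Be^{-z}$ with $B\ge1$. Then $\mathbb Ee^{Z_x/2}\le2\sqrt B$, so
$$\Pr\Big(\sum_xZ_x>N\log(4B)+2z\Big)\le e^{-z}.\tag{8}$$

Let $\alpha_i=3\theta_i$. Then $\alpha_0=\lambda\kappa$ and $\kappa/2<\alpha_I\le\kappa$. Define
$$\ell_x=L+\max_{0\le i\le I}\big(Z_x(V^*,\alpha_i)-i\big).$$
By (8) with $B=2$, with probability at least $1-e^{-L'}$,
$$\sum_x\ell_x=O(NL').\tag{9}$$

**Step 2: rounding.** Let $\eta=H^{-2/3}$ and $\kappa'=\kappa H^{1/3}$. The *fine grid* consists of the points $\lambda(1+\kappa)^k\le3H$ with $k\ge0$. The *coarse grid* consists of the points $\lambda(1+\eta)^k\le3H$. Their sizes are $J_1=O(H\Lambda)$ and $J_2=O(H^{2/3}\Lambda)$.

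Round $W_{t+1}$ up to the fine grid to obtain $u_t$. Round $u_t$ down to the coarse grid to obtain $f_t$, and put $h_t=u_t-f_t$. Then
$$0\le u_t-W_{t+1}\le\kappa W_{t+1}+\lambda\le2,\qquad u_t\le3H,\qquad0\le h_t\le\eta u_t.\tag{10}$$

**Step 3: a union bound over chains.** The sequences $(u_t)$ and $(f_t)$ are coordinatewise nonincreasing. On a grid with $J$ points, any such sequence lies in a *maximal chain*, which runs from the top vector to the bottom vector by lowering one coordinate by one grid point at a time.

A maximal chain has at most $SJ$ elements. It is specified by the list of lowered coordinates, so there are at most $S^{SJ}$ maximal chains.

Fix a maximal chain $\Gamma$ on the coarse grid. The variables $\max_{f\in\Gamma}Z_x(f,\kappa)$ are independent across $x$. Apply (8) to them with $B=SJ_2$ and $z=SJ_2\log S+L'$, and take a union bound over $\Gamma$. Do the same on the fine grid, noting that $h_t$ is a function of $u_t$. With probability at least $1-2e^{-L'}$,
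$$\sum_x\max_tZ_x(f_t,\kappa)=O(NJ_2L'),\qquad\sum_x\max_tZ_x(h_t,\kappa')=O(NJ_1L').\tag{11}$$

From now on we work on $\mathcal E$ and on the events (9) and (11).

**Step 4: one visit.** Fix $t$, and write $x=x_t$, $n=n_t(x)\ge1$, $P=P_x$ and $W=W_{t+1}$. Drop the index $t$ from $u,f,h$. We have
$$V_{t+1}+\zeta H=V^*+W\le V^*+f+h.$$
By Hölder's inequality and monotonicity of $\rho_\theta$ in $\theta$, every distribution $p$ satisfies
$$\rho_{\theta_i}(p,V^*+f+h)\le\rho_{\alpha_i}(p,V^*)+\rho_\kappa(p,f)+\rho_{\kappa'}(p,h).$$
Applying (7) three times gives
$$\mathrm{UCB}_{x,n}(V_{t+1})-PV_{t+1}\le\psi_x(n)+\frac{Z_x(f,\kappa)}{\kappa n}+\frac{Z_x(h,\kappa')}{\kappa'n}+R_t,\tag{12}$$
where
$$\psi_x(n)=\min_{0\le i\le I}\Big\{4\alpha_i\sigma_x^2+\frac{13\ell_x(1+i)}{\alpha_in}\Big\},$$
$$R_t=4\kappa\,\mathrm{Var}_P(f)+4\kappa'\,\mathrm{Var}_P(h)+P(u-W).$$

By (10),
$$P(u-W)^2\le2(\kappa PW+\lambda),\qquad P(h^2)\le3H^{-1/3}(2PW+\lambda).$$
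Since $f=W+(u-W)-h$, we have $\mathrm{Var}_P(f)\le3\mathrm{Var}_P(W)+3P(u-W)^2+3P(h^2)$. Therefore
$$\begin{aligned}R_t&\le12\kappa\,\mathrm{Var}_P(W)+(1+24\kappa)(\kappa PW+\lambda)+48\kappa(2PW+\lambda)\\&\le100\kappa(\mathbb E_ty_{t+1}+\mathrm{Var}_ty_{t+1})+2\lambda.\end{aligned}\tag{13}$$

**Step 5: summing the main term.** Define
$$\tau_i=\frac{13\ell_x(1+i)}{4\alpha_i^2\sigma_x^2},$$
with $\tau_i=\infty$ if $\sigma_x=0$. This sequence is nonincreasing in $i$. There are three cases.

- If $n\ge\tau_0$, then $\psi_x(n)\le8\lambda\kappa\sigma_x^2$.
- If $\tau_i\le n<\tau_{i-1}$ for some $i\ge1$, then $\psi_x(n)\le8\alpha_i\sigma_x^2$. The total over all such $n$ and $i$ is at most
$$\sum_{i\ge1}8\alpha_i\sigma_x^2\tau_{i-1}=\sum_{i\ge1}\frac{52\,\ell_x\,i}{2^{i-1}\alpha_0}=\frac{208\,\ell_x}{\lambda\kappa}.$$
- If $n<\tau_I$, then $\psi_x(n)\le52\ell_x(1+I)/(\kappa n)$.

By (9), the second case contributes $O(NHL'/\lambda)$ over all pairs.

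**Step 6: summing the terms of order $1/n$.** The third case and the two $Z$-terms of (12) add up to at most $F_x/n$, where
$$F_x=\frac{52\ell_x(1+I)+\max_tZ_x(f_t,\kappa)}\kappa+\frac{\max_tZ_x(h_t,\kappa')}{\kappa'}.$$
By (9) and (11), $\sum_xF_x=O(NH^{5/3}\Lambda L')$.

Since $e_t\le H$, we may replace $F_x/n$ by $\min\{H,F_x/n\}$. Moreover,
$$\sum_{n\ge1}\big(\min\{H,F_x/n\}-\lambda\big)_+\le\int_0^{F_x/\lambda}\min\{H,F_x/v\}\,dv=F_x\Lambda.$$
Each $(x,n)$ occurs at most once along the trajectory, $w_t\le1$, and $\sum_tw_t\le M$. So these terms contribute at most $\lambda M+O(NH^{5/3}\Lambda^2L')$ to $\sum_tw_te_t$. First visits, where $n=0$, contribute at most $NH$.

Finally, $\lambda\le H^{-3/4}$ implies
$$H^{2/3}\Lambda^2\le\lambda^{-8/9}\big(1+\tfrac73\log(1/\lambda)\big)^2=O(1/\lambda).$$
Adding the contributions of (13), Step 5 and Step 6 proves the lemma. ∎

## B Proof of Lemmas in Section 5.2

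### B.1 Proof of Lemma 5.5

In each block, $V^*(s^+)-V^*(s^-)=1/(1-\gamma^2)$. The $Q^*$-value of a wrong arm is therefore below that of the best arm by $g$ or $2g$.

Gaps vanish outside the trees. Inside a tree, transitions are deterministic and rewards are zero, so discounted gaps telescope. Starting $i$ steps before a pull, their discounted sum equals $\gamma^i$ times the difference in $Q^*$-value between the best arm still reachable and the arm pulled. This proves $\Delta_t\le2g$ and the claim about wrong pulls.

Consecutive passes are separated by a stay in $\{s^+,s^-\}$. Its length $\tau$ is geometric and independent of the past, with $\mathbb E\gamma^\tau=\gamma/(1+\gamma)\le1/2$. By (1),
$$G_t=\mathbb E_t\sum_{k\ge0}\gamma^k\Delta_{t+k}\le2g\sum_{i\ge0}2^{-i}=4g.\qquad∎$$

### B.2 Proof of Lemma 5.6

Draw the $z_b$ independently. Each equals 0 with probability $1/2$ and is otherwise uniform on $\{1,\dots,n-1\}$.

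For $i\ge1$, let $\mathcal L_{b,i}$ be the likelihood ratio of the outcomes observed from arm $i$ of block $b$, comparing success probability $1/2+2\omega$ with $1/2$. Given the data and the procedure's random seed, the $z_b$ remain independent. The posterior odds of $z_b\ne0$ are
$$o_b=\frac1{n-1}\sum_{i\ge1}\mathcal L_{b,i}.$$
Put $\bar o=\sum_{b:\hat z_b=0}o_b$. The posterior probability of an error is at least
$$1-\prod_{b:\hat z_b=0}\frac1{1+o_b}\ge\frac{\bar o}{1+\bar o}.\tag{14}$$

Let $m_0=|\{b:z_b=0\}|$, and let $K_0$ be the number of wrong pulls in these blocks. Put
$$X=\sum_{b:z_b=0}\sum_{i\ge1}\log\mathcal L_{b,i}.$$
Given $z$, each of these pulls adds $\log(1\pm4\omega)$ to $X$ with equal probabilities. It multiplies $e^{-X}$ by a factor of mean $(1-16\omega^2)^{-1}\le e^{32\omega^2}$. Hence $\mathbb E\exp(-X-32\omega^2K_0)\le1$.

Consider the following three events.

- $X\ge-32\omega^2K_0-\log8$. This has probability at least $7/8$, by Markov's inequality.
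- $\hat z=z$ and $K_0\le K$. This has probability at least $7/8$, by assumption.
- $m_0\ge m/2$. This has probability at least $1/2$, by symmetry.

All three hold with probability at least $1/4$. When they do, the inequality of arithmetic and geometric means gives
$$\bar o\ge m_0\exp\Big(\frac X{m_0(n-1)}\Big)\ge o_*:=\frac m{16}\exp\Big(-\frac{128\omega^2K}{mn}\Big).$$

Averaging (14) yields $\delta'\ge\frac14\,o_*/(1+o_*)$. Since $\delta'\le1/8$, this forces $o_*\le1$, and then $o_*\le8\delta'$. Rearranging proves the lemma. ∎
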